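# Benign Overfitting for Every Signal Distribution: Minimum-Norm Attention Minimizes the Zero-One Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

When an arbitrary low-dimensional signal is accompanied by high-dimensional noise, the linear max-margin classifier implicitly minimizes the squared hinge loss. It therefore overfits benignly only on favorable distributions. We show that one softmax attention head removes this restriction: the implicit loss of its minimum-norm interpolator is the zero-one loss. With $n$ samples, noise dimension $d\gg n$ and a suitable margin $\gamma$, the interpolator attains the error of the best halfspace for every signal distribution with a finite logarithmic moment, whatever the labels. We determine exactly which margins have this property. For $d$ at most polynomial in $n$, they are those with $\gamma\to\infty$ and $\gamma=O(\log(d/n))$. The guarantee extends to global minimizers of the logistic loss with polynomially small weight decay. The main tool is a uniform norm-based margin bound whose leading constant is one.

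## 1 Introduction

A classifier overfits benignly if it fits noisy training labels exactly and still predicts almost optimally. Most proofs of this behavior concern special distributions, such as two well-separated clusters with a few flipped labels.

Shamir (2022) studied the general case, in which an arbitrary labeled distribution on $\mathbb R^k$ is padded with high-dimensional noise. He proved that the linear max-margin classifier asymptotically minimizes a squared hinge loss on the signal coordinates. Benign overfitting then depends on whether this loss is a good surrogate for classification error. In the worst case it is not, and convex surrogates fail even for halfspaces with independent label flips (Long and Servedio, 2010). This leaves a basic question open:

> Can plain norm minimization, in a standard architecture, interpolate the data and match the best halfspace on *every* signal distribution?

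We answer yes, using single-head softmax attention. A linear model memorizes a sample by cancelling the prediction made from its signal, so the price grows quadratically with the size of the mistake. An attention head can instead move its attention away from the signal. Every mistake then has nearly the same price, and minimizing the norm minimizes the number of mistakes. The remaining difficulty is that the head may also look away from the signal on test inputs. We determine when it does.

**Our contributions.**

- We prove that the implicit loss of minimum-norm attention is the zero-one loss. The normalized squared norm of the interpolator converges to the error of the best halfspace.
- We give a necessary and sufficient condition on the margin for benign overfitting on all signal distributions, assuming only $d/n\to\infty$.
- We prove a margin bound that holds for all attention heads and is sharp enough to certify the optimal error under label noise.
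- We extend the guarantee to weight decay. Under a nondegeneracy condition we obtain the estimation rates of empirical risk minimization.

The results concern global minimizers. We also show that the minimum norm is NP-hard to approximate in the worst case, and we make no claim about gradient descent.

## 2 Related Work

**Benign overfitting in linear models.** Bartlett et al. (2020) characterized the phenomenon in linear regression. Chatterji and Long (2021) treated max-margin classification of noisy mixtures. Shamir (2022) and Zhou et al. (2022) identified the squared hinge loss as the implicit loss of linear classification. The strategy of pairing a sharp uniform bound with a calculation of the minimum norm is from Koehler et al. (2021). Zhou et al. (2023) used it to find the implicit losses of phase retrieval and ReLU regression. Their bounds concern Gaussian features and square-root-Lipschitz losses, which excludes the zero-one loss.

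**Benign overfitting in attention.** Signal-and-noise patch models were analyzed for convolutional networks by Cao et al. (2022) and Kou et al. (2023). They were analyzed for attention by Jiang et al. (2024), Sakamoto and Sato (2024), Magen et al. (2024) and Zhang et al. (2025). These works attach a fixed signal vector to each class. Our architecture is that of Tarzanagh et al. (2023). Our learning rule is that of Magen et al. (2024), who showed that attention can fit flipped samples by selecting their noise tokens.

## 3 Problem Setup

**Notation.** The number of tokens $T\ge2$ is fixed, and $M=T-1$. The constants $c,C$ depend only on $T$ and may change between lines. We write $P$ and $P_n$ for population and empirical averages. "With high probability" means with probability tending to one.

**Definition 3.1 (Data generation model).** Let $\mathcal D$ be a distribution on $\mathbb R^k\times\{\pm1\}$. Draw $(x,y)\sim\mathcal D$ and, independently, $\xi_1,\dots,\xi_M\sim\mathcal N(0,I_d/d)$. The input $X\in\mathbb R^{T\times(k+d)}$ has rows $(x,0),(0,\xi_1),\dots,(0,\xi_M)$, in any order.

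**Attention model.** For $v,p\in\mathbb R^{k+d}$, let
$$f(X;v,p)=v^\top X^\top\operatorname{softmax}(Xp),\qquad \operatorname{err}(v,p)=P\big(yf(X;v,p)\le0\big).$$
The benchmark is
$$\mathrm{OPT}=\inf_{w\in\mathbb R^k}P(y\langle w,x\rangle\le0).$$
This is the Bayes error whenever a halfspace is Bayes optimal, as under random or Massart label noise. Affine halfspaces are covered by appending a constant coordinate to $x$.

**Learning rule.** Given $n$ independent samples and a margin $\gamma>0$, the minimum-norm interpolator is
$$(\hat v,\hat p)\in\arg\min\big\{\|v\|^2+\|p\|^2:\ y_if(X_i;v,p)\ge\gamma\text{ for all }i\big\}.\tag{MN}$$
Let $J_\gamma$ be the optimal value divided by $\gamma^2n$. Statements about minimizers hold for all minimizers simultaneously. We measure overparameterization by
$$\varepsilon=2\sqrt{nM/d},\qquad \Lambda=\log(1/\varepsilon)=\tfrac12\log(d/n)-O(1).$$

**Normalized coordinates.** Write $v=\gamma(w,u)$ and $p=(q,z)$, with $w,q\in\mathbb R^k$ and $u,z\in\mathbb R^d$. The signed values and the logits of a sample are
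$$m=y\langle w,x\rangle,\quad b_\tau=y\langle u,\xi_\tau\rangle,\qquad s=\langle q,x\rangle,\quad r_\tau=\langle z,\xi_\tau\rangle.$$
Then
$$\frac{yf}{\gamma}=\frac{e^sm+\sum_\tau e^{r_\tau}b_\tau}{e^s+\sum_\tau e^{r_\tau}},\tag{1}$$
and the constraint $yf\ge\gamma$ is equivalent to
$$\sum_\tau e^{r_\tau}(b_\tau-1)\ge e^s(1-m).\tag{2}$$
A subscript $i$ refers to the $i$-th training sample. We write $\widehat E_\gamma=P_n(yf<\gamma)$.

## 4 Main Results

**Assumption 4.1.**

1. The distribution $\mathcal D$ is fixed and satisfies $\mathbb E\log^2(1+\|x\|)<\infty$.
2. The dimension $d=d_n$ and the margin $\gamma=\gamma_n$ are deterministic sequences, and $d/n\to\infty$.

There is no assumption on the labels. We say that overfitting is *benign on $\mathcal D$* if $\operatorname{err}(\hat v,\hat p)\le\mathrm{OPT}+o_P(1)$.

**Theorem 4.2 (The implicit loss).** Under Assumption 4.1, if $\gamma\to\infty$, then in probability
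$$J_\gamma\to\mathrm{OPT},\qquad P(y\langle\hat w,x\rangle\le0)\to\mathrm{OPT},\qquad \frac{\|\hat p\|^2}{\gamma^2n}\to0.$$

So the value vector always contains an asymptotically optimal halfspace. Whether the head uses it on test inputs depends on the margin.

**Theorem 4.3 (Benign overfitting).** Let $d/n\to\infty$. Overfitting is benign on every $\mathcal D$ satisfying Assumption 4.1 if and only if both of the following hold:

- **(W1)** $\gamma\to\infty$.
- **(W2)** $\log(n\gamma)/\Lambda\to0$ along every subsequence on which $\gamma/\Lambda\to\infty$.

If $d$ is at most polynomial in $n$, these conditions are equivalent to
$$\gamma\to\infty\quad\text{and}\quad\gamma=O(\log(d/n)).$$

For example, $\gamma=\log(d/n)$ always works, and it requires no knowledge of $\mathcal D$. Necessity follows from the next theorem, whose examples are bounded and one-dimensional.

**Theorem 4.4 (Harmful overfitting).** Let $d/n\to\infty$.

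1. **Small margin.** Suppose $\gamma\le\gamma_0$ along a subsequence. For every $\eta\in(0,1/2)$ there is a $\mathcal D$ with $\mathrm{OPT}=\eta$ such that, with high probability along that subsequence,
$$\operatorname{err}(\hat v,\hat p)\ge(1-\eta)2^{-M}.$$
2. **Large margin.** Suppose that $\gamma/\Lambda\to\infty$ and $\log(n\gamma)\ge c_1\Lambda$ along a subsequence, for some $c_1>0$. There are a $\mathcal D$ with $\mathrm{OPT}=1/4$ and a number $\beta>0$ such that, with high probability along a further subsequence,
$$\operatorname{err}(\hat v,\hat p)\ge\tfrac14+\beta7^{-M}.$$

These theorems divide the margins into three regimes.

1. **Bounded margin.** Moving attention costs as much as storing a label. Large mistakes cost more than small ones, and the head can learn the wrong halfspace.
2. **Moderate margin.** Every mistake costs one unit. Attention on test inputs stays soft enough for the signal to determine the prediction.
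3. **Large margin.** The halfspace is still optimal, but the attention overfits. It can suppress the signal in a region that contains no label noise.

Ordinary weight decay leads to the second regime.

**Corollary 4.5 (Weight decay).** Let $\mathcal D$ satisfy Assumption 4.1. Suppose that $d\ge n^{1+a}$ and $d^{-A}\le\lambda\le n^{-3}$ for fixed $a,A>0$. With high probability, every global minimizer of
$$F(v,p)=P_n\log(1+e^{-yf})+\lambda(\|v\|^2+\|p\|^2)$$
classifies all training samples correctly. Its test error is at most $\mathrm{OPT}+o_P(1)$.

The next result is nonasymptotic. Put $h(q)=\operatorname{ess\,sup}(-\langle q,x\rangle)$. For $\kappa\in(0,1)$, call $\mathcal D$ *$\kappa$-spread* if
$$P\big(\langle q,x\rangle\le-\kappa h(q)\big)\ge\mathrm{OPT}+\kappa\quad\text{whenever }h(q)>0.$$
For example, two equally likely orthogonal signal vectors with flip rate $\eta<1/2$ give a $(1/2-\eta)$-spread distribution.

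**Theorem 4.6 (Rates).** There is a constant $C_\kappa$, depending only on $T$ and $\kappa$, with the following property. Let $\mathcal D$ be $\kappa$-spread with $\|x\|\le R$. Let $n\ge3$, $\gamma=n(1+R)$ and $d\ge\gamma^{C_\kappa}$. With probability at least $1-\delta-2e^{-n/2}$,
$$\operatorname{err}(\hat v,\hat p)-\mathrm{OPT}\le C_\kappa\left(A_n+\sqrt{\frac{k+\log(1/\delta)}n}\right),$$
where
$$A_n=\inf_w\Big\{P(y\langle w,x\rangle<T)+\frac{\|w\|^2}n\Big\}-\mathrm{OPT}.$$
Suppose also that $P(y\langle w^*,x\rangle>0\mid x)\ge(1+\nu)/2$ almost surely, for a unit vector $w^*$ and some $\nu>0$. Then the square root can be replaced by $(k\log n+\log(1/\delta))/(\nu n)$.

These are the usual estimation rates of zero-one empirical risk minimization (Massart and Nédélec, 2006). In the second case, if $|\langle w^*,x\rangle|\ge\rho$ almost surely, then $A_n\le T^2/(n\rho^2)$. Noise tokens have norm about one, so $\rho$ plays the role of the signal-to-noise ratio.

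The rule also inherits the computational difficulty of the zero-one loss.

**Proposition 4.7 (Hardness).** When $k$ and $\gamma$ are part of the input, the value of (MN) is NP-hard to approximate within any constant factor. This holds even for $T=2$ and orthonormal noise tokens.

### 4.1 Comparison with Prior Works

At $p=0$, our model is a linear classifier in the setting of Shamir (2022). His positive classification results concern random label flips. They need either a flip rate below a distribution-dependent threshold or extra structure, such as symmetry. Theorem 4.3 covers arbitrary labels, including all random and Massart noise rates below $1/2$.

Magen et al. (2024) proved that (MN) overfits benignly for two fixed orthogonal signal vectors. They assume a sufficiently small flip rate, $d\gtrsim n^2\log n$ and sufficiently large $\gamma$. We allow any signal distribution and any $d\gg n$, and we show that in this generality the margin must not be too large. Their result reaches a signal-to-noise ratio of $C/\sqrt n$, whereas our excess-error bound vanishes only when $n\rho^2\to\infty$.

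## 5 Proof Techniques

Throughout this section, $\varepsilon\le1/16$. Let $\Xi\in\mathbb R^{nM\times d}$ have the training noise tokens as its rows. Let $\mathcal E$ be the event that all its singular values lie in $[1-\varepsilon,1+\varepsilon]$. This event has probability at least $1-2e^{-n/2}$. The proofs are in Appendix B.

### 5.1 Key Technique 1: Every Mistake Costs One Unit

The output (1) is a convex combination of token values. If the signal value is too small, some noise token must reach the margin on its own.

**Lemma 5.1.** On $\mathcal E$, for all $v,p,\gamma$,
$$P_n(m\le1)\le\widehat E_\gamma+(1+\varepsilon)^2\|u\|^2/n.$$

Conversely, one noise value slightly above the margin suffices, and selecting it takes only a logarithmic logit.

**Lemma 5.2.** On $\mathcal E$, for all $\gamma\ge1$ and $w\in\mathbb R^k$, with $m=y\langle w,x\rangle$,
$$J_\gamma\le\frac{\|w\|^2}n+\frac1{(1-\varepsilon)^2}P_n\left[\mathbf 1\{m<T\}\left(1+\frac{3+\log^2(\gamma^2(T+|m|))}{\gamma^2}\right)\right].$$
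In particular, $w=0$ gives $J_\gamma\le C$.

### 5.2 Key Technique 2: A Margin Bound with Constant One

On a test input, we compare the attention-weighted signal with the fluctuation of the fresh noise values. Comparisons of this kind appear in Kou et al. (2023) and, with attention weights, in Zhang et al. (2025).

**Lemma 5.3.** For all $v,p,\gamma$,
$$\operatorname{err}(v,p)\le P(e^sm\le\sqrt\varepsilon)+C\sqrt\varepsilon\,\frac{\|u\|^2}n+C\varepsilon^2\frac{\|z\|^2}{\Lambda^2n}.$$

The event on the right involves only $2k$ parameters, so its probability can be estimated from the training set. Each training sample in this event that meets the margin must pay, either with a noise value of nearly one or with a very negative logit.

**Theorem 5.4.** For any $\mathcal D$, with probability at least $1-\delta-2e^{-n/2}$, simultaneously for all $v,p$ and $\gamma>0$,
$$\operatorname{err}(v,p)\le\widehat E_\gamma+(1+C\varepsilon^{1/4})\frac{\|v\|^2}{\gamma^2n}+C\frac{\|p\|^2}{\Lambda^2n}+C\sqrt{\frac{k^2+\log(1/\delta)}n}.$$

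### 5.3 Key Technique 3: Controlling the Attention Vector

For large $\gamma$, the attention vector is a lower-order part of the objective. To bound it, we compare the minimizer with a slightly rescaled copy of itself.

**Lemma 5.5.** On $\mathcal E$, for $\gamma\ge1$, every minimizer satisfies
$$\|\hat p\|^2/n\le C\big(1+\log^2\gamma+P_n\log^2(1+|\langle\hat w,x\rangle|)\big).$$

For the large-margin lower bound, we combine this estimate with the optimality conditions. Label noise at $x=1$ forces a negative signal logit there. Logits are linear, so the signal is suppressed much more strongly at a rare, clean point $x=K$.

## Conclusion

Softmax attention turns norm minimization into minimization of the zero-one loss. This gives benign overfitting with no assumption on the labels, over a range of margins that we identified exactly. Two questions remain open: what happens when $d/n$ stays bounded, and under which noise models gradient descent finds a head of nearly minimal norm.

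## Appendix A: Basic Inequalities

**Singular values.** For $N\le d$, the singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $N=nM$ and $t=\sqrt N$ gives the stated probability of $\mathcal E$.

On $\mathcal E$, the arrays $b=(b_{i\tau})$ and $r=(r_{i\tau})$ satisfy
$$\|b\|\le(1+\varepsilon)\|u\|,\qquad\|r\|\le(1+\varepsilon)\|z\|.\tag{3}$$
Conversely, the pseudoinverse of $\Xi$ realizes any prescribed arrays $b,r$ with
$$\|u\|\le\|b\|/(1-\varepsilon),\qquad\|z\|\le\|r\|/(1-\varepsilon).\tag{4}$$
In particular, the feasible set of (MN) is nonempty. It is closed, so minimizers exist.

**VC inequalities.** Consider a class of sets of VC dimension at most $V\ge1$, and let $n\ge3$. With probability at least $1-\delta$, every set $B$ in the class satisfies
$$|P(B)-P_n(B)|\le C\sqrt{(V+\log(1/\delta))/n},\tag{5}$$
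$$|P(B)-P_n(B)|\le C\big(\sqrt{P(B)D}+D\big),\qquad D=(V\log n+\log(1/\delta))/n.\tag{6}$$
See Boucheron et al. (2005, Sections 3 and 5.1). Halfspaces in $x$ or in $yx$ have $V\le k+1$.

A class with $W$ real parameters, whose membership test uses $t$ arithmetic operations and comparisons and one exponential, has VC dimension $O(W^2+Wt)$ (Anthony and Bartlett, 1999, Theorem 8.14). So the sets $\{e^{\langle q,x\rangle}y\langle w,x\rangle\le\sqrt\varepsilon\}$ have $V=O(k^2)$.

## Appendix B: Detailed Proofs for Section 5

**Proof of Lemma 5.1.** If (2) holds and $m\le1$, its right side is nonnegative, so some $b_\tau\ge1$. There are at most $\|b\|^2$ such samples. Apply (3). ∎

**Proof of Lemma 5.2.** Set $q=0$. If $m_i\ge T$, set all $b_{i\tau}$ and $r_{i\tau}$ to zero. Then (2) reads $-M\ge1-m_i$, which holds.

If $m_i<T$, set
$$b_{i1}=1+\gamma^{-2},\qquad r_{i1}=\log(\gamma^2(T+|m_i|)),$$
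and set the other entries to zero. The left side of (2) equals $T+|m_i|-(M-1)=2+|m_i|$, which is at least $1-m_i$.

Realize these arrays by (4), and use $(1+\gamma^{-2})^2\le1+3\gamma^{-2}$. ∎

**Proof of Lemma 5.3.** Suppose that $e^sm>\sqrt\varepsilon$ and $yf\le0$. By (1), $\sum_\tau e^{r_\tau}|b_\tau|>\sqrt\varepsilon$. Hence either some $r_\tau>\Lambda/4$, or $\sum_\tau|b_\tau|>\varepsilon^{3/4}$.

On a fresh sample, $\mathbb Er_\tau^2=\|z\|^2/d$ and $\mathbb Eb_\tau^2=\|u\|^2/d$. By Markov's inequality, the two events have probabilities at most
$$\frac{16M\|z\|^2}{d\Lambda^2}\qquad\text{and}\qquad\frac{M^2\|u\|^2}{d\varepsilon^{3/2}}.$$
Substitute $M/d=\varepsilon^2/(4n)$. ∎

**Proof of Theorem 5.4.** Take a training sample that satisfies (2) and $e^sm\le\sqrt\varepsilon$. Then
$$\sum_\tau e^{r_\tau}(1-b_\tau)\le e^s(m-1)\le\sqrt\varepsilon,$$
so at least one summand is at most $\sqrt\varepsilon$. For that token, either $b_\tau\ge1-\varepsilon^{1/4}$ or $r_\tau\le-\Lambda/4$. Counting both kinds of samples and using (3) gives
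$$P_n(e^sm\le\sqrt\varepsilon)\le\widehat E_\gamma+\frac{(1+\varepsilon)^2}n\left(\frac{\|u\|^2}{(1-\varepsilon^{1/4})^2}+\frac{16\|z\|^2}{\Lambda^2}\right).$$
Apply (5) with $V=O(k^2)$, and then Lemma 5.3. Finally, use $\|u\|\le\|v\|/\gamma$ and $\|z\|\le\|p\|$. ∎

**Proof of Lemma 5.5.** By (1), each training sample has a token whose normalized signed value under $\hat v$ is at least one. Call it the selected token.

Replace $\hat v$ by $(1+\gamma^{-2})\hat v$. The selected value now exceeds one by at least $\gamma^{-2}$. The other values fall short of one by a total of at most
$$M+2|m_i|+2\|b_i\|_1\le H_i:=2T(1+|m_i|)(1+\|b_i\|_1).$$
So the constraint holds if the selected logit exceeds all the others by $\ell_i=\log(\gamma^2H_i)$.

We arrange this with $q=0$. If a noise token is selected, give it logit $\ell_i$ and give the other noise tokens logit zero. If the signal is selected, give every noise token logit $-\ell_i$. Minimality of $(\hat v,\hat p)$ and (4) give
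$$\|\hat p\|^2\le3\gamma^{-2}\|\hat v\|^2+C\sum_i\ell_i^2.$$
Since $J_\gamma\le C$, both $\gamma^{-2}\|\hat v\|^2$ and $\sum_i\|b_i\|_1^2$ are at most $Cn$. The lemma follows from
$$0\le\ell_i\le\log(2T)+2\log\gamma+\log(1+|m_i|)+\|b_i\|_1.\qquad∎$$

## Appendix C: Upper Bounds for Benign Overfitting

### C.1 Proof of Theorem 4.2

Fix $\zeta>0$. Choose $w_0$ with $P(y\langle w_0,x\rangle\le0)\le\mathrm{OPT}+\zeta$. A large fixed multiple $w$ of $w_0$ satisfies $P(y\langle w,x\rangle<T)\le\mathrm{OPT}+2\zeta$. For this $w$, the moment assumption gives
$$P_n\log^2(\gamma^2(T+|m|))\le8\log^2\gamma+O_P(1)=o_P(\gamma^2).$$
As $\zeta$ is arbitrary, Lemma 5.2 yields $J_\gamma\le\mathrm{OPT}+o_P(1)$.

In the other direction, (5) and Lemma 5.1 give
$$\mathrm{OPT}\le P(y\langle\hat w,x\rangle\le0)\le\frac{\|\hat u\|^2}n+o_P(1)\le J_\gamma-\frac{\|\hat p\|^2}{\gamma^2n}+o_P(1).$$
All three claims follow. ∎

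### C.2 Proof of Theorem 4.3

Assume (W1) and (W2). Theorems 5.4 and 4.2 give
$$\operatorname{err}(\hat v,\hat p)\le\mathrm{OPT}+C\frac{\|\hat p\|^2}{\Lambda^2n}+o_P(1).$$
Every subsequence has a further subsequence on which $\gamma/\Lambda$ is bounded or tends to infinity. It suffices to show that the middle term vanishes in each case.

In the first case, this follows from Theorem 4.2.

In the second case, use $\|\hat w\|^2\le Cn$ and
$$\log(1+|\langle\hat w,x\rangle|)\le\log(1+\|\hat w\|)+\log(1+\|x\|).$$
Lemma 5.5 then gives $\|\hat p\|^2/n=O_P(\log^2(n\gamma))$. This is $o_P(\Lambda^2)$ by (W2).

For necessity, if (W1) fails, apply Theorem 4.4(1) with $\eta<2^{-T}$. If (W2) fails, apply Theorem 4.4(2).

Finally, suppose that $d$ is at most polynomial in $n$ and that (W1) holds. Then $\log(n\gamma)/\Lambda$ is eventually bounded away from zero. So (W2) holds exactly when $\gamma/\Lambda$ is bounded. ∎

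### C.3 Proof of Corollary 4.5

Put $g=\log(1/(n\lambda))$. The hypotheses give $2\log n\le g=O(\Lambda)$. Comparing with the solution of (MN) at margin $g$ gives
$$\min F\le e^{-g}(1+g^2J_g).$$
On $\mathcal E$ it follows that $n\min F\to0$. Eventually every sample has loss below $\log2$ and is classified correctly.

Set $\gamma=g-3\log g$. Since $\log(1+e^{-\gamma})\ge e^{-\gamma}/2$ for $\gamma\ge0$, a minimizer of $F$ satisfies
$$\widehat E_\gamma\le2g^{-3}(1+g^2J_g)=o_P(1).$$
By Theorem 4.2, it also satisfies
$$\frac{\|v\|^2+\|p\|^2}{\gamma^2n}\le\frac{1+g^2J_g}{\gamma^2}=\mathrm{OPT}+o_P(1).$$
Lemma 5.1 and (5) give $\|v\|^2/(\gamma^2n)\ge\mathrm{OPT}-o_P(1)$. Hence $\|p\|^2=o_P(\gamma^2n)=o_P(\Lambda^2n)$. Apply Theorem 5.4. ∎

### C.4 Proof of Theorem 4.6

Work on $\mathcal E$ and on the VC events used below. Write
$$L=\log\gamma,\qquad\Delta=A_n+\sqrt{(k+\log(1/\delta))/n}.$$
By increasing $C_\kappa$, we can make $\varepsilon$ smaller than any prescribed power of $1/\gamma$. We may also assume that $\Delta$ is below any prescribed constant depending on $T$ and $\kappa$, since otherwise both claimed bounds exceed one. The symbols $m,s,b,r$ refer to the minimizer.

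**Step 1: approximate empirical risk minimization.** Let $I$ be the set of samples with $m_i>1$ and $\max_\tau b_{i\tau}>1/2$. Counting as in Lemma 5.1 and then applying Lemma 5.2 gives
$$P_n(m\le1)+\frac{|I|}{4n}\le(1+\varepsilon)^2J_\gamma\le\inf_w\Big\{P_n(y\langle w,x\rangle<T)+\frac{\|w\|^2}n\Big\}+\frac Cn.\tag{7}$$
Here the infimum can be restricted to $\|w\|^2\le n$. On that set $|\langle w,x\rangle|\le\gamma$, so the logarithmic term in Lemma 5.2 is at most $C/n$.

By (5), the right side of (7) is at most $\mathrm{OPT}+C\Delta$, and $P_n(m\le1)\ge\mathrm{OPT}-C\Delta$. Therefore
$$P(m\le1)\le\mathrm{OPT}+C\Delta,\qquad P_n(m\le1)+|I|/n\le\mathrm{OPT}+C\Delta.\tag{8}$$

**Step 2: a lower bound on the signal logit.** If $m_i>1$ and $i\notin I$, then (2) gives $e^{s_i}m_i\ge e^{r_{i1}}/2$. Since $m_i\le C\gamma$, we get $s_i\ge r_{i1}-CL$.

Lemma 5.5 gives $\|r\|^2\le CnL^2$. So Markov's inequality, (8) and (5) give a constant $C'=C'(T,\kappa)$ with
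$$P(s<-C'L)\le\mathrm{OPT}+C\Delta+\kappa/2<\mathrm{OPT}+\kappa.$$
The spread condition forces $\kappa h(\hat q)\le C'L$. Thus $e^s\ge\gamma^{-C'/\kappa}\ge\sqrt\varepsilon$ almost surely. Lemma 5.3 now gives
$$\operatorname{err}(\hat v,\hat p)\le P(m\le1)+C/n.\tag{9}$$
Together with (8), this proves the first bound.

**Step 3: Massart noise.** In this case $\mathrm{OPT}=P(y\langle w^*,x\rangle\le0)$. Let
$$G=\mathbf 1_B-\mathbf 1\{y\langle w^*,x\rangle\le0\},$$
where $B$ has the form $\{y\langle w,x\rangle\le1\}$ or $\{y\langle w,x\rangle<T\}$. For each $x$, the set $B$ contains at least one of the two labels. If it contains only the less likely label, then $G=0$. Otherwise $\mathbb E[G\mid x]\ge\nu/2$. Hence $PG^2\le(2/\nu)PG$.

Let $D=(k\log n+\log(1/\delta))/n$. Applying (6) to the sets $\{G=1\}$ and $\{G=-1\}$ gives, uniformly in $G$,
$$|PG-P_nG|\le C\big(\sqrt{D\,PG^2}+D\big)\le\tfrac12PG+CD/\nu.$$
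Subtract $P_n(y\langle w^*,x\rangle\le0)$ from both ends of (7), and apply this inequality to each end. The result is
$$P(m\le1)-\mathrm{OPT}\le3A_n+CD/\nu.$$
Combine it with (9). ∎

## Appendix D: Test Error of Harmful Overfitting

In this appendix $k=1$, and we omit the hats on minimizers.

### D.1 Small Margin

Define the cost of fitting one sample by
$$\Phi(A)=\inf\Big\{\|b\|^2+\gamma^{-2}\|r\|^2:\ b,r\in\mathbb R^M,\ \sum_\tau e^{r_\tau}(b_\tau-1)\ge A\Big\}.$$
This function is nondecreasing and has three further properties.

- We have $\Phi(-M)=0$ and $\Phi(A)\ge1$ for $A\ge0$. Taking $b=(T,0,\dots,0)$ and $r=0$ shows that $\Phi(1)\le T^2$.
- For $t\ge1$, replacing $b$ by $tb$ shows that $\Phi(tA)\le t^2\Phi(A)$.
- If $\gamma\le\gamma_0$ and $\Phi(A)<B$, then $A\le M\sqrt B\,e^{\gamma_0\sqrt B}$.

By (3), every minimizer satisfies
$$P_n\Phi(e^s(1-m))\le(1+\varepsilon)^2J_\gamma.\tag{10}$$

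Let $y$ be uniform on $\{\pm1\}$. Independently, set $x=ay$ with probability $1-\eta$ and $x=-y$ with probability $\eta$. The number $a\in(0,1/T]$ is chosen below. Then $\mathrm{OPT}=\eta$, attained by every $w>0$.

The choice $w=-T$, $q=0$, together with (4), gives
$$J_\gamma\le(1-\eta)(1+Ta)^2\Phi(1)+o_P(1).\tag{11}$$

Suppose that a minimizer has $w\ge0$. One of the two atoms with $x=-y$ has $e^s(1-m)=e^{|q|}(1+w)$. With high probability, both atoms have empirical mass at least $\eta/3$. So (10) and (11) give
$$\Phi(e^{|q|}(1+w))<16T^2/\eta.$$
By the third property, $w,|q|\le A_0$, where $A_0$ depends on $T,\eta,\gamma_0$ but not on $a$.

Take $a<1/A_0$. Every sample with $x=ay$ then has
$$e^s(1-m)\ge t_a:=e^{-aA_0}(1-aA_0),$$
and costs at least $t_a^2\Phi(1)$. Every other sample costs at least one. Hence
$$J_\gamma\ge(1-\eta)t_a^2\Phi(1)+\eta-o_P(1).$$
This contradicts (11) once $a$ is so small that $T^2((1+Ta)^2-t_a^2)<\eta/2$.

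So, with high probability, every minimizer has $w<0$. A test sample with $x=ay$ then has $m<0$. It is misclassified whenever all $b_\tau\le0$, which has probability at least $2^{-M}$. This proves Theorem 4.4(1). ∎

### D.2 Large Margin

**The distribution.** Put $a(n)=\max\{n^{-1/4},\varepsilon\}$ and $c_2=\min\{1,c_1/4\}$. Along the given subsequence, $a(n)\to0$, and eventually
$$\log(\gamma/a(n))\ge c_2\Lambda.\tag{12}$$
Since $\log(1/a(n))\le\Lambda=o(\gamma)$, we also have
$$\Delta(n):=n^{-1/2}+\varepsilon+\gamma^{-2}\log^2(e\gamma/a(n))\to0.$$

Set $c_0=1/(100T)$ and $K=(3+1/c_2)/c_0$. Small constants $\alpha,\beta\in(0,1/4)$, depending only on $T$ and $K$, are fixed in Step 2. Choose a further subsequence $n_j$ such that $a_j=a(n_j)$ is strictly decreasing, $a_1\le\alpha$, and $\Delta(n_j)\le4^{-j}$. Let $\mathcal D$ have the following atoms.

| Atom | $(x,y)$ | Mass |
|---|---|---|
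| $E^-$ | $(1,-1)$ | $1/4$ |
| $E^+$ | $(1,+1)$ | $1/4$ |
| $Q$ | $(K,+1)$ | $\beta$ |
| $B_l$, $l\ge1$ | $(-a_l,-1)$ | $(1/2-\beta)2^{-l}$ |

Every $w>0$ is Bayes optimal, and $\mathrm{OPT}=1/4$.

Let $n=n_j$ with $j\to\infty$, and note that $n\ge16^j$. With high probability, $\mathcal E$ holds and
$$P_n(E^\pm)\in[0.21,0.3],\quad P_n(Q)\le2\beta,\quad P_n(B_j)\ge2^{-j}/8,\quad\sum_{l>j}P_n(B_l)\le0.1.$$
We work on this event and take $j$ sufficiently large.

**Step 1: the signal value is large.** Apply Lemma 5.2 to the comparison weight $T/a_j$, and apply Lemma 5.1 to the minimizer. This gives
$$P_n(m\le1)\le P_n(E^-)+\sum_{l>j}P_n(B_l)+C4^{-j}.$$
If $w<0$, the left side is at least $0.7$, which is impossible. If $0\le w\le1/a_j$, the left side counts $E^-$ and every $B_l$ with $l\ge j$. That would give $P_n(B_j)\le C4^{-j}$, which is also impossible.

So $w>1/a_j\to\infty$, and (12) gives
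$$L:=\log(\gamma w)\ge c_2\Lambda\to\infty.\tag{13}$$
Eventually $\log(1+Kw)\le2L$. Lemmas 5.2 and 5.5 then give
$$\|u\|^2\le Cn,\qquad\|z\|^2\le CnL^2,\tag{14}$$
with $C$ depending only on $T$.

**Step 2: optimality conditions.** The gradients in $u$ of the $n$ constraints (2) are the vectors $y_i\sum_\tau e^{r_{i\tau}}\xi_{i\tau}$. They are linearly independent on $\mathcal E$, so the KKT conditions hold at the minimizer.

Let $\mu_i\ge0$ be the multipliers for the objective $\frac12\big(w^2+\|u\|^2+\gamma^{-2}(q^2+\|z\|^2)\big)$. Define
$$\tilde b_{i\tau}=\mu_ie^{r_{i\tau}},\qquad\tilde r_{i\tau}=\gamma^2\mu_ie^{r_{i\tau}}(b_{i\tau}-1),\qquad S_i=\sum_\tau\tilde r_{i\tau}.$$
Stationarity in $u$ and $z$ gives $u=\sum_{i,\tau}\tilde b_{i\tau}y_i\xi_{i\tau}$ and $z=\sum_{i,\tau}\tilde r_{i\tau}\xi_{i\tau}$. Complementary slackness and stationarity in $q$ give
$$S_i=\gamma^2\mu_ie^{s_i}(1-m_i),\qquad -q=\sum_ix_iS_i.\tag{15}$$

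On $\mathcal E$ we have $\|\Xi\Xi^\top-I\|\le3\varepsilon$. By (14), the four arrays
$$b,\qquad(b-\tilde b)/\varepsilon,\qquad\tilde r/L,\qquad(r-\tilde r)/(\varepsilon L)$$
therefore have total squared norm at most $C_1n$, where $C_1\ge1$ depends only on $T$. In particular, $\|S\|^2\le TC_1nL^2$.

Fix $\omega$ large and $\alpha,\beta$ small so that
$$TC_1\big(C_1/\omega^2+\alpha^2+2\beta K^2\big)\le1/24^2.\tag{16}$$
Call a sample *typical* if all its entries in the four arrays have absolute value at most $\omega$. At most $C_1n/\omega^2\le n/100$ samples are not typical.

**Step 3: the signal logit is negative.** We claim that $q<-c_0L$. Suppose instead that $q\ge-c_0L$. Let $U$ be the set of typical samples with $x_i=1$. For $i\in U$ and every $\tau$,
$$\tilde r_{i\tau}\ge-2c_0L-|S_i|/(2T).\tag{17}$$
Indeed, if $r_{i\tau}\ge q$, then $\tilde r_{i\tau}\ge q-\omega\varepsilon L\ge-2c_0L$. If $r_{i\tau}<q$, then (15) and $m_i=\pm w$ give
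$$|\tilde r_{i\tau}|=|S_i|\,e^{r_{i\tau}-q}\frac{|b_{i\tau}-1|}{|1-m_i|}\le|S_i|\frac{\omega+1}{w-1}\le\frac{|S_i|}{2T}.$$

Suppose that $i\in U$ has type $E^+$. Then $S_i\le0$. Summing (17) over $\tau$ gives $|S_i|\le4Tc_0L=L/25$.

Suppose that $i\in U$ has type $E^-$. Then $S_i\ge0$. Some token $\tau_*$ has $b_{i\tau_*}\ge1$, and hence $\tilde b_{i\tau_*}\ge1/2$. By (15),
$$T\omega L\ge S_i=\gamma^2\tilde b_{i\tau_*}e^{q-r_{i\tau_*}}(1+w)\ge\tfrac12e^{L+q-r_{i\tau_*}}.$$
It follows that
$$\tilde r_{i\tau_*}\ge(1-c_0-\omega\varepsilon)L-\log(2T\omega L)\ge0.9L.$$
Adding (17) for the other tokens gives $S_i\ge0.9L-L/50-S_i/2$. Thus $S_i\ge L/2$.

The set $U$ contains at least $0.2n$ samples of type $E^-$ and at most $0.3n$ of type $E^+$. So
$$\sum_{i\in U}x_iS_i\ge(0.1-0.012)nL\ge nL/12.$$
Also, $\sum_{i\notin U}x_i^2\le n(C_1/\omega^2+\alpha^2+2\beta K^2)$. By Cauchy–Schwarz and (16),
$$\Big|\sum_{i\notin U}x_iS_i\Big|\le nL/24.$$
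Now (15) gives $-q\ge nL/24>c_0L$. This contradiction proves the claim.

**Step 4: test error.** At the atom $Q$, the claim and (13) give
$$e^sm=Kwe^{Kq}\le Ke^{-(2+1/c_2)L}\le K\varepsilon e^{-2L}.$$
Lemma 5.1 gives $\|u\|^2\ge cn$. So the fresh noise values $b_\tau$ are independent centered Gaussians with standard deviation $\sigma\ge c\varepsilon$. They are all at most $-\sigma$ with probability at least $0.158^M$. By (14) and Chebyshev's inequality, $r_1\ge-L$ with probability at least $1-C\varepsilon^2$.

When both events occur,
$$e^sm+\sum_\tau e^{r_\tau}b_\tau\le K\varepsilon e^{-2L}-c\varepsilon e^{-L}<0.$$
For large $j$, the conditional error at $Q$ is therefore at least $7^{-M}$.

At $x=1$, the label is uniform and independent of the noise tokens. So the conditional error there is at least $1/2$. The total error is at least $1/4+\beta7^{-M}$, which proves Theorem 4.4(2). ∎

## Appendix E: Proof of Proposition 4.7

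Guruswami and Raghavendra (2009) proved the following for every fixed $\zeta>0$. Given $n$ labeled points of a Boolean cube, it is NP-hard to distinguish between these two cases:

- Some halfspace errs on at most $\zeta n$ points.
- Every halfspace errs on at least $(1/2-\zeta)n$ points.

Append a constant coordinate, and let $N^*=\min_w\#\{i:y_i\langle w,x_i\rangle\le0\}$ be the optimal number of errors. By repeating the sample, we may assume that $n\ge2/\zeta$.

Standard bounds for linear programs give a polynomial $B$ in the input size with the following property: some optimal $w$ has $\|w\|\le2^B$ and $y_i\langle w,x_i\rangle\ge2$ on all points that it classifies correctly.

Form the two-token inputs with rows $(2^Bx_i,0)$ and $(0,e_i)$, where $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. Then (3) and (4) hold with $\varepsilon=0$, and so do Lemmas 5.1 and 5.2.

Apply Lemma 5.2 to $2^{-B}w$. The quantities $\log(2+|m_i|)$ are polynomially bounded, so a polynomially large $\gamma$ gives $nJ_\gamma\le N^*+2$. Lemma 5.1 gives $nJ_\gamma\ge N^*$.

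Thus $J_\gamma\le2\zeta$ in the first case, and $J_\gamma\ge1/2-\zeta$ in the second. Since $\zeta$ is arbitrary, approximation within any constant factor is NP-hard. ∎
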